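\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\semi}[1]{|#1|_{W^{s,\infty}}}

\title{A short proof of the Sobolev approximation theorem\\ for tanh neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of De Ryck, Lanthaler and Mishra on the approximation of Sobolev functions by tanh networks with two hidden layers, including its explicit bounds on the error, the widths and the weights. A telescoping sum in the second hidden layer replaces the multiplication networks, and one estimate in the complex domain controls all derivatives of the error. The resulting network is smaller, and the logarithmic factor in the error bound disappears.
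\end{abstract}

\section{Introduction}

Neural networks with the tanh activation are a standard choice of trial function for partial differential equations, for instance in physics-informed learning \cite{RPK}. The analysis of such methods needs approximation results in norms that involve derivatives, together with control of the size of the network and of its weights.

A basic result of this kind is \cite[Theorem 5.1]{DLM}, due to De Ryck, Lanthaler and Mishra. It approximates $f\in W^{s,\infty}([0,1]^d)$ in $W^{k,\infty}$ with error $O(N^{k-s}\ln^kN)$ by a tanh network with two hidden layers and $O(N^d)$ neurons. The widths and error constants are explicit, and the weights grow polynomially in $N$. The proof glues together local polynomials, as in \cite{Yar,GR}. Its length has three sources.
\begin{itemize}
\item The even derivatives of tanh vanish at the origin. Odd powers, even powers and multivariate monomials therefore get separate constructions, the last of which needs a bound on the inverse of a Dyson matrix.
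\item The polynomials are multiplied by cutoff functions with an approximate multiplication network. Near and far cells are estimated separately, and making the far cells negligible costs the logarithm.
\item Derivatives are followed through every step with the formulas of Leibniz and Fa\`a di Bruno.
\end{itemize}

Our aim is to prove the theorem without these steps. We use tanh in its exponential tail, where all the derivatives we need can be normalized to be close to $1$. We localize with differences of the activation that telescope exactly, so that no product of cutoffs has to be approximated, and we treat all cells with one moment bound. Finally, we compare the network with the Taylor polynomial of $f$ on a small complex polydisc, so that only values have to be estimated. The tools are Taylor's theorem, Minkowski's inequality and Cauchy's estimate. No result of \cite{DLM} is used.

Section \ref{sec:prelim} fixes notation. Sections \ref{sec:poly} and \ref{sec:pou} treat polynomials and the partition of unity. Section \ref{sec:main} proves the theorem in a stronger form, and Section \ref{sec:disc} compares the argument with earlier work.

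\section{Preliminaries}\label{sec:prelim}

\subsection{Multi-indices and differences}

Throughout, $d,s,N\in\N$. We use standard multi-index notation, and $\|z\|_1$, $\|z\|_\infty$ are the usual norms of $z\in\C^d$. There are $\binom{s-1+d}{d}$ multi-indices $\gamma\in\N_0^d$ with $|\gamma|<s$.

Let $\Delta_vg(t)=g(t+v)-g(t)$. Applying the fundamental theorem of calculus $m$ times gives
\begin{equation}\label{eq:diff}
\Delta_{v_1}\cdots\Delta_{v_m}g(t)=v_1\cdots v_m\int_{[0,1]^m}g^{(m)}(t+y_1v_1+\dots+y_mv_m)\,dy,
\end{equation}
whenever $g$ is holomorphic on a disc containing the $2^m$ points at which the left side evaluates it. The arguments on the right lie in the convex hull of these points.

\subsection{Sobolev spaces}

All Sobolev norms are taken over $[0,1]^d$, with
\[
|f|_{W^{m,\infty}}=\max_{|\gamma|=m}\|D^\gamma f\|_{L^\infty},\qquad \|f\|_{W^{k,\infty}}=\max_{0\le m\le k}|f|_{W^{m,\infty}}.
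\]
Since the cube is convex, $f\in W^{s,\infty}$ has a $C^{s-1}$ representative whose derivatives of order $s-1$ are Lipschitz with constant $\semi{f}$ for the norm $\|\cdot\|_1$. Its Taylor polynomial $T_cf(z)=\sum_{|\gamma|<s}D^\gamma f(c)(z-c)^\gamma/\gamma!$ is thus defined for every $c\in[0,1]^d$.

\begin{lemma}\label{lem:taylor}
For $f\in W^{s,\infty}$, $c,x\in[0,1]^d$ and $z\in\C^d$,
\[
|T_cf(z)-T_xf(z)|\le\frac{\semi{f}}{s!}\big(\|x-c\|_1+\|z-x\|_1\big)^s.
\]
\end{lemma}

\begin{proof}
For $|\gamma|=m<s$, Taylor's theorem on the segment from $c$ to $x$ gives
\[
|D^\gamma(T_cf-T_xf)(x)|=|D^\gamma(T_cf-f)(x)|\le\semi{f}\,\frac{\|x-c\|_1^{s-m}}{(s-m)!}.
\]
Expand the polynomial $T_cf-T_xf$ about $x$, and use $\sum_{|\gamma|=m}|(z-x)^\gamma|/\gamma!=\|z-x\|_1^m/m!$ and the binomial theorem.
\end{proof}

\subsection{Neural networks}

Let $\sigma=\tanh$. A tanh network with two hidden layers is a map $\mathcal A_3\circ\sigma\circ\mathcal A_2\circ\sigma\circ\mathcal A_1$, where the $\mathcal A_i$ are real affine maps and $\sigma$ acts componentwise. Its widths are the output dimensions of $\mathcal A_1$ and $\mathcal A_2$. By its weights we mean all coefficients of the $\mathcal A_i$, biases included.

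We work with the following shifted and scaled neuron:
\begin{equation}\label{eq:psi}
\psi(t)=\frac1{2\kappa}\Big(1+\sigma\Big(\frac{t+\ln\kappa}2\Big)\Big)=\frac{e^t}{1+\kappa e^t},\qquad \kappa=\frac1{400\,(s+d+1)!}.
\end{equation}

\begin{lemma}\label{lem:psi}
For $0\le m\le s+d+1$ and complex $|t|\le\frac18$, we have $|\psi^{(m)}(t)-1|\le\frac15$.
\end{lemma}

\begin{proof}
On the disc $|t|\le\frac98$ we have $|e^t|<4$, so $\psi$ is holomorphic there and $|\psi(t)-e^t|\le16\kappa/(1-4\kappa)\le20\kappa$. For $|t|\le\frac18$, Cauchy's estimate with radius $1$ gives $|\psi^{(m)}(t)-e^t|\le20\kappa\,m!\le\frac1{20}$. Also $|e^t-1|\le e^{1/8}-1<\frac3{20}$.
\end{proof}

\section{Uniform approximation of polynomials}\label{sec:poly}

By Lemma \ref{lem:psi}, the classical difference quotients \cite{Mha,Pin} produce all monomials in one step. For a real polynomial $p(z)=\sum_{|\gamma|<s}a_\gamma z^\gamma$, put $[p]=\sum_\gamma|a_\gamma|2^{|\gamma|}$. This number bounds $|p(z)|$ for $\|z\|_\infty\le2$.

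\begin{lemma}\label{lem:poly}
Let $0<h\le1/(16s)$. There is a linear map $L_h$ that sends each real polynomial $p$ of degree less than $s$ to a function $L_hp(z)=\sum_{|\mu|<s}b_\mu\psi(h\mu\cdot z)$, with $b_\mu\in\R$, such that
\[
\sum_\mu|b_\mu|\le h^{-s}[p]\qquad\text{and}\qquad|L_hp(z)-p(z)|\le3sh\,[p]\quad\text{for }z\in\C^d,\ \|z\|_\infty\le2.
\]
\end{lemma}

\begin{proof}
It suffices to treat $p(z)=z^\gamma$ with $|\gamma|=m<s$, for which $[p]=2^m$. Define
\[
L_hp(z)=\frac{\Delta_{hz_1}^{\gamma_1}\cdots\Delta_{hz_d}^{\gamma_d}\psi(0)}{h^m\psi^{(m)}(0)}
=\frac1{h^m\psi^{(m)}(0)}\sum_{\mu\le\gamma}(-1)^{m-|\mu|}\binom\gamma\mu\psi(h\mu\cdot z).
\]
The absolute values of the coefficients sum to at most $\frac54\,2^mh^{-m}\le2^mh^{-s}$. By \eqref{eq:diff}, $L_hp(z)$ equals $z^\gamma$ times an average of quotients $\psi^{(m)}(t)/\psi^{(m)}(0)$ with $|t|\le2sh\le\frac18$. By Lemma \ref{lem:psi}, each quotient differs from $1$ by at most $\frac54\cdot\frac65|t|\le3sh$.
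\end{proof}

\section{An exact partition of unity}\label{sec:pou}

Let $\alpha=5sN$ and $r=1/(4\alpha)$. Define smoothed steps by
\[
\theta_0=0,\qquad\theta_l(y)=\tfrac12+\tfrac12\sigma\big(\alpha(l/N-y)\big)\quad(0<l<N),\qquad\theta_N=1,
\]
and put $\rho_l=\theta_l-\theta_{l-1}$. The points $1/N,\dots,(N-1)/N$ cut $\R$ into consecutive intervals $I_1,\dots,I_N$, and
\begin{equation}\label{eq:rho}
\rho_l(y)=\int_{I_l}\frac{\alpha\,dt}{2\cosh^2(\alpha(t-y))}\qquad\text{for }|\operatorname{Im}y|<\frac\pi{2\alpha}.
\end{equation}
The index $j$ always ranges over $\{1,\dots,N\}^d$. We set
\[
\Phi_j(z)=\prod_{i=1}^d\rho_{j_i}(z_i),\qquad c_j=\Big(\frac{j_i-1/2}N\Big)_{i=1}^d.
\]
For real $x$, the numbers $\Phi_j(x)$ are positive and sum to $1$. The first lemma shows that they concentrate on the centers $c_j$ near $x$, and that a small complex perturbation of $x$ does not change this.

\begin{lemma}\label{lem:local}
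Let $x\in[0,1]^d$ and $z\in\C^d$ with $\|z-x\|_\infty\le r$. Then $|\theta_l(z_i)|\le2$ and $|\Phi_j(z)|\le2^d\Phi_j(x)$ for all $l,i,j$. Moreover,
\begin{equation}\label{eq:moment}
\sum_j\Phi_j(x)\big(\|x-c_j\|_1+dr\big)^s\le\Big(\frac{3d}{4N}\Big)^s.
\end{equation}
\end{lemma}

\begin{proof}
For real $a$ and complex $|w|\le\frac14$,
\[
\Big|\frac{\cosh(a+w)}{\cosh a}-1\Big|=|\cosh w-1+\tanh a\,\sinh w|\le e^{1/4}-1<0.29,
\]
so $|\cosh(a+w)|^2\ge\frac12\cosh^2a$. Hence $|\rho_l(z_i)|\le2\rho_l(x_i)$ by \eqref{eq:rho}. Taking sums and products gives the first two claims.

Let $\xi_1,\dots,\xi_d$ be independent random variables with density $1/(2\cosh^2t)$, and define $J$ by $x_i+\xi_i/\alpha\in I_{J_i}$. Then $\mathbb P(J=j)=\Phi_j(x)$. The point of $[0,1]$ nearest to $x_i+\xi_i/\alpha$ is within $|\xi_i|/\alpha$ of $x_i$ and within $1/(2N)$ of $(c_J)_i$. Therefore
\[
\|x-c_J\|_1\le\frac d{2N}+\frac1\alpha\sum_{i=1}^d|\xi_i|.
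\]
Since $\mathbb P(|\xi_i|>t)=e^{-t}/\cosh t\le e^{-t}$ for $t\ge0$, we have $\mathbb E|\xi_i|^s\le s!\le s^s$. By Minkowski's inequality, the $s$-th root of the left side of \eqref{eq:moment} is at most
\[
d\Big(\frac1{2N}+\frac s\alpha+r\Big)\le\frac dN\Big(\frac12+\frac15+\frac1{20}\Big)=\frac{3d}{4N}.\qedhere
\]
\end{proof}

The network will not compute the products $\Phi_j$. They serve only as upper bounds for the following differences, which a second hidden layer computes exactly when $g$ is a neuron. Let $\tau=1/(32d)$ and define
\[
u_l(z)=\tau\sum_{i=1}^d\theta_{l_i}(z_i)\quad\big(l\in\{0,\dots,N\}^d\big),\qquad
S_j[g](z)=\sum_{\nu\in\{0,1\}^d}(-1)^{|\nu|}g\big(u_{j-\nu}(z)\big).
\]

\begin{lemma}\label{lem:tele}
Let $z$ be as in Lemma \ref{lem:local}, and let $g$ be holomorphic near the disc $|t|\le\frac1{16}$. Then
\[
\sum_jS_j[g](z)=\Delta_\tau^dg(0)\qquad\text{and}\qquad|S_j[g](z)|\le\tau^d\,|\Phi_j(z)|\max_{|t|\le1/16}|g^{(d)}(t)|.
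\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:local}, $|u_l(z)|\le2d\tau=\frac1{16}$. The sum over $j$ telescopes in each coordinate $j_i$. Only the terms $g(u_l(z))$ with $l\in\{0,N\}^d$ remain. Since $\theta_0=0$ and $\theta_N=1$, their signed sum is $\Delta_\tau^dg(0)$. The inequality follows from \eqref{eq:diff}, because
\[
S_j[g](z)=\Delta_{\tau\rho_{j_1}(z_1)}\cdots\Delta_{\tau\rho_{j_d}(z_d)}\,g\big(u_{j-(1,\dots,1)}(z)\big).\qedhere
\]
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Approximation of functions in Sobolev spaces}

\begin{theorem}\label{thm:main}
Let $d,s,N\in\N$ and $f\in W^{s,\infty}([0,1]^d)$ with $\semi{f}>0$. Put
\[
\cC_0=\frac1{s!}\Big(\frac{3d}2\Big)^s\semi{f},\qquad A=\max\{1,\|f\|_{W^{s,\infty}}\}.
\]
There is a tanh network $\widehat f^N$ with two hidden layers, of widths at most $\binom{s-1+d}d+d(N-1)$ and $(2N)^d$, such that
\begin{align}
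\|f-\widehat f^N\|_{L^\infty}&\le2^{1-s}\,\frac{\cC_0}{N^s},\label{eq:err0}\\
\|f-\widehat f^N\|_{W^{k,\infty}}&\le2^{d+1}\big(8(k+1)^2\big)^k\frac{\cC_0}{N^{s-k}}\qquad\text{for all }1\le k<s.\label{eq:errk}
\end{align}
For a constant $K$ depending only on $d$, its weights are bounded in absolute value by
\begin{equation}\label{eq:weights}
(Ks)^{s^2}A^{1+s/2}\,\semi{f}^{-s/2}\,N^{\max\{1,s^2/2\}}.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: the network.} Let $B=e^{3d}\|f-f(0)\|_{W^{s,\infty}}$ and $F=(f-f(0))/B$, so that $\|F\|_{W^{s,\infty}}=e^{-3d}$. We construct a network $\widehat F$ and take $\widehat f^N=f(0)+B\widehat F$. Set
\[
\varepsilon=\frac{\semi{F}}{s!}\Big(\frac{3d}{4N}\Big)^s,\qquad h=\frac\varepsilon{18s},\qquad\lambda=\max\Big\{1,\frac s2\Big\},\qquad\eta=\frac{\varepsilon^\lambda}{32},\qquad Z=\Delta_\tau^d\psi'(0).
\]
Then $0<\varepsilon\le1$ and $B\varepsilon=\cC_0(2N)^{-s}$. Also $Z\ge\frac45\tau^d$, by \eqref{eq:diff} and Lemma \ref{lem:psi}.

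For $c\in[0,1]^d$ we have $[(z-c)^\gamma]\le3^{|\gamma|}$, and so $[T_cF]\le e^{-3d}\sum_\gamma3^{|\gamma|}/\gamma!\le1$. Let $p_j=T_{c_j}F$ and $q_j=L_hp_j$. By Lemma \ref{lem:poly},
\begin{equation}\label{eq:q}
|q_j(z)-p_j(z)|\le\varepsilon/6\quad\text{and}\quad|q_j(z)|\le2\qquad\text{for }\|z\|_\infty\le2.
\end{equation}
The network is
\begin{equation}\label{eq:net}
\widehat F(x)=\frac1{\eta Z}\Bigg(\sum_j\sum_{\nu\in\{0,1\}^d}(-1)^{|\nu|}\,\psi\big(u_{j-\nu}(x)+\eta q_j(x)\big)-\Delta_\tau^d\psi(0)\Bigg).
\end{equation}
Its first hidden layer consists of the $d(N-1)$ neurons in the steps $\theta_l(x_i)$ and the $\binom{s-1+d}d$ neurons in the functions $\psi(h\mu\cdot x)$. Each $u_{j-\nu}+\eta q_j$ is an affine function of these. The second hidden layer has one neuron for each of the $(2N)^d$ pairs $(j,\nu)$.

\medskip\noindent
\textbf{Step 2: the error.} Fix $x\in[0,1]^d$ and let $P=T_xF$. On the polydisc $\|z-x\|_\infty\le r$ we have $|u_l(z)|\le\frac1{16}$ and $|\eta q_j(z)|\le\frac1{16}$, so $\widehat F$ is holomorphic near this polydisc. Fix $z$ in it, and define
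\[
g_j(t)=\frac{\psi(t+\eta q_j(z))-\psi(t)}\eta-P(z)\,\psi'(t).
\]
The identity of Lemma \ref{lem:tele}, applied to $\psi$ and to $\psi'$, gives
\begin{equation}\label{eq:identity}
\widehat F(z)-P(z)=\frac1Z\sum_jS_j[g_j](z).
\end{equation}
For $|t|\le\frac1{16}$, Taylor's formula for $\psi^{(d)}$ reads
\[
g_j^{(d)}(t)=\big(q_j(z)-P(z)\big)\psi^{(d+1)}(t)+\eta\,q_j(z)^2\int_0^1(1-y)\,\psi^{(d+2)}\big(t+y\eta q_j(z)\big)\,dy.
\]
By Lemma \ref{lem:psi}, \eqref{eq:q} and $2\eta\le\varepsilon/6$, its modulus is at most $\frac65\big(|p_j(z)-P(z)|+\varepsilon/3\big)$. The inequality of Lemma \ref{lem:tele} and Lemma \ref{lem:taylor} now give
\begin{equation}\label{eq:key}
|\widehat F(z)-P(z)|\le\frac32\sum_j|\Phi_j(z)|\Big(\frac{\semi{F}}{s!}\big(\|x-c_j\|_1+dr\big)^s+\frac\varepsilon3\Big).
\end{equation}
By Lemma \ref{lem:local}, the right side is at most $2\varepsilon$ at $z=x$, and at most $2^{d+1}\varepsilon$ on the whole polydisc.

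Since $P(x)=F(x)$, the first of these bounds proves \eqref{eq:err0}. For $|\gamma|\le k<s$ we also have $D^\gamma P(x)=D^\gamma F(x)$. Cauchy's estimate for $\widehat F-P$ therefore yields
\[
|D^\gamma(\widehat f^N-f)(x)|\le\gamma!\,r^{-|\gamma|}\,2^{d+1}B\varepsilon\le2^{d+1}\,\frac{k!\,(20s)^k}{2^s}\,\frac{\cC_0}{N^{s-k}}.
\]
This implies \eqref{eq:errk}, because $2^s\ge(s\ln2)^k/k!$, $k!\le\big(\frac{k+1}2\big)^k$ and $5/\ln2<8$.

\medskip\noindent
\textbf{Step 3: the weights.} Insert \eqref{eq:psi} into \eqref{eq:net}. In the output layer the additive constants $1/(2\kappa)$ cancel in the sum over $\nu$. With the coefficient bound of Lemma \ref{lem:poly}, the weights of the three affine maps of $\widehat F$ are at most, respectively,
\[
\max\Big\{5sN,\frac1\kappa\Big\},\qquad\frac{1+\eta h^{-s}}\kappa\le\frac{(18s)^s}{\kappa\,\varepsilon^\lambda},\qquad\frac1{2\kappa\eta Z}\le\frac{20(32d)^d}{\kappa\,\varepsilon^\lambda}.
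\]
We have $\varepsilon^{-1}\le(2sN)^sB/\semi{f}$ and $B\le2e^{3d}A$. For $s=1$ we also have $B\le de^{3d}|f|_{W^{1,\infty}}$. In all cases, therefore,
\[
\varepsilon^{-\lambda}\le(2de^{3d})^s\big(A/\semi{f}\big)^{s/2}(2sN)^{\max\{1,s^2/2\}}.
\]
Passing to $\widehat f^N$ multiplies the last affine map by $B$ and adds $f(0)$ to its bias. Since $1/\kappa$ and $(18s)^s$ are at most $K_1^{s^2}$ for some $K_1=K_1(d)$, we obtain \eqref{eq:weights}.
\end{proof}

\subsection{The theorem of De Ryck, Lanthaler and Mishra}

It remains to compare constants with \cite{DLM}. For $0\le k<s$, that paper sets
\begin{align*}
\cC&=\max_{0\le\ell\le k}\frac{(3d/2)^{s-\ell}}{(s-\ell)!}\,\semi{f},&N_0&=\frac{3d}2&&\text{if }f\in C^s([0,1]^d),\\
\cC&=\max_{0\le\ell\le k}\frac{\pi^{1/4}\sqrt s\,(5d^2)^{s-\ell}}{(s-\ell-1)!}\,\semi{f},&N_0&=5d^2&&\text{otherwise.}
\end{align*}
It fixes $R>0$ such that $|\sigma^{(m)}|$ decreases on $[R,\infty)$ for $1\le m\le k$, and for $\delta>0$ it puts
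\[
\beta=\frac{k^32^d\sqrt d\,\max\{1,\|f\|_{W^{k,\infty}}^{1/2}\}}{\delta\min\{1,\sqrt{\cC}\}}.
\]

\begin{corollary}[{\cite[Theorem 5.1]{DLM}}]\label{cor:dlm}
Let $f\in W^{s,\infty}([0,1]^d)$ with $\cC>0$, and let $\delta>0$ and $N>N_0$. If $k=1$, assume that $\delta\le1$ or $R\ge\frac12$ (see Remark \ref{rem:hyp}). The network $\widehat f^N$ has widths at most
\[
3\Big\lceil\frac s2\Big\rceil\binom{s-1+d}d+d(N-1)\qquad\text{and}\qquad3\Big\lceil\frac{d+2}2\Big\rceil\binom{2d+1}dN^d,
\]
and at most $3\lceil s/2\rceil+N-1$ and $6N$ if $d=1$. For $k=0$ it satisfies $\|f-\widehat f^N\|_{L^\infty}\le(1+\delta)\,\cC N^{-s}$, and for $1\le k<s$ it satisfies
\begin{equation}\label{eq:dlm}
\|f-\widehat f^N\|_{W^{k,\infty}}\le3^d(1+\delta)\big(2(k+1)\big)^{3k}\max\big\{R^k,\ln^k(\beta N^{s+d+2})\big\}\frac{\cC}{N^{s-k}}.
\end{equation}
Its weights are $O\big(\cC^{-s/2}N^{d(d+s^2+k^2)/2}(s(s+2))^{3s(s+2)}\big)$, where the implied constant depends only on $d$ and an upper bound for $\|f\|_{W^{s,\infty}}$.
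\end{corollary}

\begin{proof}
The width bounds hold because $2^d\le\binom{2d+1}d$, and because for $d=1$ our widths are $s+N-1$ and $2N$. With either definition of $\cC$,
\[
\cC_0\le\cC\le(10d^2)^s\semi{f}.
\]
So \eqref{eq:err0} settles the case $k=0$.

For $k\ge1$, let $\Lambda=\max\{R,\ln(\beta N^{s+d+2})\}$. The right side of \eqref{eq:dlm} divided by that of \eqref{eq:errk} is at least $\frac34(1+\delta)((k+1)\Lambda)^k$. If $\delta\le1$, then $\beta\ge2$ and $N\ge2$, so $\Lambda\ge1$ and the ratio exceeds $1$. If $\delta>1$, it suffices that $R\ge\frac12$. This is assumed for $k=1$. It is automatic for $k\ge2$, since $|\sigma''|$ increases on $[0,\frac12]$.

Finally, \eqref{eq:weights} is at most $(K_2s)^{s^2}\cC^{-s/2}N^{d(d+s^2+k^2)/2}$, with $K_2$ depending only on $d$ and an upper bound for $A$. Moreover, $(K_2s)^{s^2}/(s(s+2))^{3s(s+2)}\le(K_2/s^5)^{s^2}$ is bounded in $s$.
\end{proof}

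\begin{remark}\label{rem:hyp}
Neither proviso in the corollary loses anything proved in \cite{DLM}. The condition $\cC>0$ is needed there for $\beta$ and the weight bound to be defined. The statement there allows every $\delta>0$, but Step 2c of its proof assumes $\delta<5/6$. Some restriction is necessary for $k=1$, where every $R>0$ is admissible. Otherwise one could choose $\delta$ with $\beta N^{s+d+2}=1$ and let $R\to0$ in \eqref{eq:dlm}. A single architecture would then approximate every smooth function arbitrarily well, whereas a fixed tanh architecture has finite VC dimension \cite{KM}.
\end{remark}

\subsection{Weights of linear growth}

The proof of the theorem of \cite{DLM} is now complete. We add one further consequence of the exactness in Lemma \ref{lem:tele}: the parameters $h$ and $\eta$ need not tend to zero with $N$.

\begin{proposition}\label{prop:linear}
Let $f$ be as in Theorem \ref{thm:main}. There is a constant $M=M(d,s,f)$ such that, for every $N$, some network with the widths and error bounds of that theorem has all weights at most $\max\{5sN,M\}$.
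\end{proposition}

\begin{proof}
We keep \eqref{eq:net} and change $h$, $\eta$ and the $q_j$. Let
\[
H(w)=\frac{\Delta_\tau^d\psi(\eta w)-\Delta_\tau^d\psi(0)}{\eta Z}.
\]
Then $H(0)=0$, and $H'\to1$ locally uniformly on $\C$ as $\eta\to0$. For small $\eta\le\frac1{32}$, $H$ thus has a holomorphic inverse $\chi$ near the closed unit disc, real on $[-1,1]$, with $\chi(0)=0$ and $|\chi'|\le\frac76$. As $\eta\to0$, $\chi$ tends uniformly to the identity.

By Lemma \ref{lem:poly} and Cauchy's estimate, $T_cL_h$ tends to the identity on polynomials of degree less than $s$ as $h\to0$, uniformly in $c\in[0,1]^d$. For small $h$ we may therefore set
\[
q_j=L_h(T_{c_j}L_h)^{-1}T_{c_j}(\chi\circ p_j).
\]
The function $e_j=q_j-\chi\circ p_j$ vanishes to order $s$ at $c_j$. Since $[p_j]\le1$, it tends to $0$ on $\|z\|_\infty\le2$ as $h,\eta\to0$, uniformly in $z$, $j$ and $N$. Fix $h$ and $\eta$, independently of $N$, so that $|e_j|\le\semi{F}/(6\,s!)$ there. Then $|q_j|\le2$ and
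\[
|e_j(z)|\le\frac{\semi{F}}{6\,s!}\,\|z-c_j\|_1^s\qquad\text{for }\|z\|_\infty\le2.
\]
This is immediate if $\|z-c_j\|_\infty\ge1$, and otherwise it is the Schwarz lemma on the complex line through $c_j$ and $z$.

In Step 2, now take $g_j(t)=\big(\psi(t+\eta q_j(z))-\psi(t+\eta\chi(P(z)))\big)/\eta$. Identity \eqref{eq:identity} still holds, because $H(\chi(P(z)))=P(z)$. Furthermore,
\[
|g_j^{(d)}(t)|\le\frac65\Big(|e_j(z)|+\frac76|p_j(z)-P(z)|\Big)\le\frac65\cdot\frac43\cdot\frac{\semi{F}}{s!}\big(\|x-c_j\|_1+dr\big)^s.
\]
We obtain the bounds $2\varepsilon$ and $2^{d+1}\varepsilon$ as before, and with them \eqref{eq:err0} and \eqref{eq:errk}. All weights except those inside the steps $\theta_l$ are now bounded independently of $N$.
\end{proof}

\section{Summary and discussion}\label{sec:disc}

We have derived the theorem of \cite{DLM} from four short lemmas and the single error estimate \eqref{eq:key}. The recursion for even powers, the Dyson matrix, the bounds involving Bernoulli and Stirling numbers, the multiplication networks, the Leibniz and Fa\`a di Bruno estimates and the Bramble--Hilbert lemma are not needed. Table \ref{tab} compares the conclusions.

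\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}\hline
&\cite[Theorem 5.1]{DLM}&Theorem \ref{thm:main}\\\hline
first width&$3\lceil\frac s2\rceil\binom{s-1+d}d+d(N-1)$&$\binom{s-1+d}d+d(N-1)$\\\hline
second width&$3\lceil\frac{d+2}2\rceil\binom{2d+1}dN^d$&$2^dN^d$\\\hline
error in $W^{k,\infty}$&$O(N^{k-s}\ln^kN)$&$O(N^{k-s})$\\\hline
weights&$O(N^{d(d+s^2+k^2)/2})$&$O(N^{\max\{1,s^2/2\}})$\\\hline
range of $N$&$N>N_0$&$N\ge1$\\\hline
\end{tabular}
\caption{Comparison for $d\ge2$ and fixed $f$. Proposition \ref{prop:linear} lowers the weights to $O(N)$.}\label{tab}
\end{table}

Several ingredients come from earlier work. The plan of gluing local polynomials is that of Yarotsky \cite{Yar}, adapted to smooth activations and Sobolev norms in \cite{GR,DLM}. Localization by a second sigmoidal layer goes back to Chui, Li and Mhaskar \cite{CLM}. Lemma \ref{lem:poly} is a quantitative form of the construction in \cite{Mha,Pin}. The functions $\Phi_j$ are those of \cite{DLM} with a different slope. That differences of sigmoids sum to one also underlies the operators of Costarelli and Spigler \cite{CS}, and the use of a moment bound follows Bernstein's proof of the Weierstrass theorem. Cauchy's estimate is a familiar way to bound derivatives of tanh; see for example \cite{DFZ,FW}.

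A mixed difference with $2^d$ neurons was used by Lin, Tegmark and Rolnick \cite{LTR} to approximate a product, in the limit of small increments. In Lemma \ref{lem:tele} the scale $\tau$ stays fixed, since we need only an exact sum and an upper bound. To our knowledge, this use of mixed differences is new, as is the reduction of the whole Sobolev estimate to a comparison with $T_xf$ on a polydisc.

Other approaches give the same rate under different conditions. Mhaskar \cite{Mha} uses one hidden layer and a global polynomial, but his difference quotients have order growing with $N$ and do not give polynomially bounded weights. The recent results for shallow networks in \cite{BD,FW,LMX} concern $L^2$-based Sobolev norms and leave the constants unspecified. Optimal rates at constant depth for general smooth activations are studied in \cite{LWWZ}. The recent account of tanh approximation in \cite{JWYZ} uses an approximate partition of unity, at a small loss in the order of convergence.

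Our argument has limitations. It relies on the holomorphy and the exponential tails of the activation, so it applies to the logistic function but not directly to every smooth activation. The second width remains exponential in $d$. Finally, we have not made the constant $M$ in Proposition \ref{prop:linear} explicit.

\end{document}
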